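# Coupled Polar Codes Beyond the Berger–Tung Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested polar codes are known to achieve the Berger–Tung region. We show that coupled nested polar codes achieve a larger region for finite memoryless sources: the region obtained when the terminals share a group code and the decoder recovers several linear combinations simultaneously. The number of terminals and their finite Abelian groups are arbitrary but fixed. For a rate gap $\delta$ and an error $\varepsilon$, the block length and the encoding and decoding complexities are polynomial in $1/\delta$ and $\log(1/\varepsilon)$, with an exponent that depends on the groups. One parity-check matrix serves all sources, test channels and bounded rates. The encoders are randomized and share dithers with the decoder. In a three-terminal example the codes reach the minimum sum rate, which the Berger–Tung scheme and ordinary joint polarization both miss.

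## I. Introduction

Arıkan's polar codes [1] have been extended to lossy source coding [2], to asymmetric models [3] and to Abelian groups [4], [5]. Sahebi and Pradhan [6] showed that nested polar codes achieve the Berger–Tung region, and they also treated the decoding of one sum of auxiliary variables. Related work avoids time sharing [7], [8], gives universal codes [9], [10], and obtains block lengths polynomial in the inverse gap [11], [12]. Wang [13] obtains nearly optimal scaling for several problems, including Slepian–Wolf coding. Further constructions for networks appear in [14], [15].

Random algebraic codes can do better than the Berger–Tung scheme. This was found by Körner and Marton [16] and developed over Abelian groups by Krithivasan and Pradhan [17]. Lalitha et al. [18] and Lim et al. [19] analyzed the *simultaneous* decoding of several linear combinations. These decoders use exhaustive search, and standard concatenation leaves their cost exponential in the inverse gap. Polarization does not apply directly. The optimal rates need not be mixtures of successive-decoding rates, and polarizing several variables jointly can shrink the rate region [20]. Section IV exhibits both obstacles.

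In this paper we achieve the simultaneous-decoding region over arbitrary finite Abelian groups at a cost polynomial in the inverse gap. To our knowledge this was not known even for the lossless binary problem of [18]. The rate inequalities are of the kind found by random coding in [17]–[19], [21]; our contribution is to attain them efficiently. We do not improve the scaling exponent for the problems covered by [13].

We borrow several ideas. Staggering polar blocks and coding across the columns is due to Hassani and Urbanke [9]. Comparing a decoder state with its shift comes from proofs of threshold saturation [22], and our states generalize monotone chain rules [7]. Quantization by sampling from a bin follows [2], [3], [23]. The new ingredients are a decoding wave in the lattice of subgroups, a spacing that makes the fronts of this wave nearly independent, and an induction on the length of the group that handles coinciding fronts.

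Section II contains preliminaries. Section III states and proves the main theorem. Section IV applies it to the decoding of sums, and Section V discusses construction and limitations.

## II. Preliminaries

*1) Notation.* Logarithms are binary, $h_2$ is the binary entropy function and $[n]=\{1,\dots,n\}$. Distance between distributions means total variation. For subgroups $T\le B$, let $[T,B]$ be the set of subgroups between them. Let $\operatorname{len}(B/T)$ be the number of prime factors of $|B/T|$, counted with multiplicity. An arithmetic operation, a random draw from an alphabet of fixed size, or a lookup of a single-letter posterior counts as one operation.

*2) Source parameters.* Let $U$ take values in a finite Abelian group $\Gamma$, let $Y$ be finite, and let $u^*(Y)$ be a most likely value of $U$ given $Y$. Call $(U,Y)$ **$\eta$-flat with subgroup $V$** if

- $P(U\notin u^*(Y)+V)\le\eta$, and
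- $(U+v,Y)$ is within $\eta$ of $(U,Y)$, where $v$ is independent and uniform on $V$.

Such a pair is within $2\eta$ of $(u^*(Y)+v,Y)$. For $\eta\le1/4$ and every subgroup $K$, coupling and Fano's inequality therefore give
$$\big|H(U\bmod K\mid Y)-\log|(V+K)/K|\big|\le h_2(2\eta)+2\eta\log|\Gamma|.\tag{1}$$

For $d\in\Gamma$ and a character $\chi$, define
$$Z_d=\sum_{u,y}\sqrt{P(u,y)P(u+d,y)},\qquad F_\chi=\mathbb E\,\big|\mathbb E[\chi(U)\mid Y]\big|.$$
Both lie in $[0,1]$. Let $V^\perp$ be the group of characters trivial on $V$, and put
$$Z(V)=\sum_{d\notin V}Z_d,\qquad F(V)=\sum_{\chi\notin V^\perp}F_\chi.$$
If $Z(V),F(V)\le\eta$, the pair is $\eta$-flat with subgroup $V$. The first condition follows from $P(u^*+d,y)\le\sqrt{P(u^*+d,y)P(u^*,y)}$. The second follows from $\sum_u|f(u)|\le\sum_\chi|\hat f(\chi)|$, where $\hat f(\chi)=\sum_uf(u)\chi(u)$.

*3) Polar codes over Abelian groups.* Let $n=2^\nu$. The polar transform $W_1^n$ of $U_1^n$ is the identity for $n=1$. Otherwise it is
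$$W_{2i-1}=W_i'+W_i'',\qquad W_{2i}=W_i'',$$
where $W'$ and $W''$ are the transforms of the two halves. It is an integer matrix with an integer inverse. For $n$ independent copies of $(U,Y)$, the $i$th *synthetic pair* is $(W_i,(Y_1^n,W_1^{i-1}))$.

Polarization to subgroups is known [4], [5]. We need it at polynomial speed. The proof below combines the local analysis of [12], the Fourier parameters of [13], the bootstrapping of [24] and a compactness argument in the spirit of [25].

**Lemma II.1.** *There are $\beta>0$ and $n_0$, depending only on $\Gamma$, such that for $n\ge n_0$ and every $(U,Y)$, all but a fraction $n^{-\beta}$ of the synthetic pairs are $2^{-n^\beta}$-flat.*

*Proof.* Assume $|\Gamma|>1$. One step produces the minus pair $(U+U',YY')$ and the plus pair $(U',(YY',U+U'))$. Their parameters satisfy
$$Z_d^+=Z_d^2,\quad Z_d^-\le\sum_{d'}Z_{d'}Z_{d-d'},\quad F_\chi^-=F_\chi^2,\quad F_\chi^+\le\sum_{\chi'}F_{\chi'}F_{\chi\chi'}.$$
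The equalities follow by factoring the sums. The first inequality uses subadditivity of the square root. The second applies the Fourier bound above to the convolution of $P(\cdot|y)$ with $\chi P(\cdot|y')$.

If $d\notin V$, then $d'\notin V$ or $d-d'\notin V$, and likewise for characters. Thus, with $\Lambda=2|\Gamma|$,
$$Z^+(V)\le Z(V)^2,\quad Z^-(V)\le\Lambda Z(V),\quad F^-(V)\le F(V)^2,\quad F^+(V)\le\Lambda F(V).\tag{2}$$
Choose $\alpha\in(0,1]$ with $\Lambda^\alpha\le5/4$, and put
$$\psi=\min\Big\{\tfrac14,\ \min_V\big(Z(V)^\alpha+F(V)^\alpha\big)\Big\}.$$
If $\psi<1/4$, then (2) gives $(\psi^++\psi^-)/2\le\frac34\psi$.

Write $H=H(U|Y)$. We claim that $\psi=1/4$ implies $H^--H\ge\zeta$ for a constant $\zeta>0$. Both $\psi$ and $H^--H$ are weakly continuous functions of the law $\pi$ of the posterior $P(\cdot|Y)$, and the laws on the simplex form a compact set. It therefore suffices to show that $H^-=H$ forces $\psi=0$.

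Since $H(p*p')\ge\max\{H(p),H(p')\}$, equality $H^-=H$ gives $H(p*p')=H(p)=H(p')$ for all $p,p'$ in the support of $\pi$. By strict concavity, $p$ is invariant under all differences of elements in the support of $p'$. Taking $p'=p$ shows that $p$ is uniform on a coset of a subgroup. Varying $p'$ shows that this subgroup is the same for all $p$. Hence $\psi=0$.

Now put $\Psi=\psi\cdot\big(1-H^2/(8\log^2|\Gamma|)\big)$, so that $\frac78\psi\le\Psi\le\psi$. If $\psi<1/4$, the average of $\Psi^\pm$ is at most $\frac67\Psi$. If $\psi=1/4$, then $H^++H^-=2H$ shows that it is at most $\big(1-\zeta^2/(8\log^2|\Gamma|)\big)\Psi$. So $\mathbb E\Psi$ contracts by a fixed factor $\varrho<1$ at every step.

Write $\nu=\nu_1+\nu_2$ with $\nu_2=\lfloor\beta'\nu\rfloor$, where $0<\beta'\le1/2$ is so small that $\Lambda^{\nu_2}\le\varrho^{-\nu/8}$. By Markov's inequality, after $\nu_1$ steps there is a subgroup $V$ with $Z(V),F(V)\le\varrho^{\nu/4}$, except with probability $O(\varrho^{\nu/4})$. In the remaining steps each sign occurs at least $\nu_2/4$ times, except with probability $2e^{-\nu_2/8}$. By induction using (2), both parameters then end at most
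$$\big(\Lambda^{\nu_2}\varrho^{\nu/4}\big)^{2^{\nu_2/4}}\le2^{-2^{\nu_2/4}}$$
for large $\nu$. ∎

**Lemma II.2.** *Let $U_1,\dots,U_n$ be independent with known distributions on $\Gamma$, and let $K_1\le\dots\le K_n$. Then $P(W_i\in w_i+K_i\text{ for all }i)$ can be computed in $n^{O(1)}$ operations, for fixed $\Gamma$.*

*Proof.* For every $i$, enumerate the values of $W_i''\bmod K_{2i-1}$ inside $w_{2i}+K_{2i}$. There are $\prod_i|K_{2i}/K_{2i-1}|\le|\Gamma|$ joint choices. Each also fixes $W_i'\bmod K_{2i-1}$, so its probability is a product of two probabilities of the same form at length $n/2$. The cost satisfies $\mathrm{cost}(n)\le2|\Gamma|\,\mathrm{cost}(n/2)+O(n)$. ∎

## III. Distributed Source Coding: Beyond the Berger–Tung Region

Let $(X_1,\dots,X_L,Y)$ be a finite memoryless source. Terminal $j$ observes $X_j$. The decoder observes $Y$, which may be constant. Let $U_j$ take values in a nontrivial finite Abelian group $G_j$, with joint distribution
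$$p(x_1,\dots,x_L,y)\prod_jp(u_j|x_j).$$
Put $G=\prod_jG_j$ and $U=(U_1,\dots,U_L)$. The decoder wants $U\bmod T$ for a given subgroup $T\le G$. The Berger–Tung scheme has $T=0$.

A **design** is a finite list of classes $a$. Each class has a weight $r_a\ge0$ and subgroups $E_{j,a}\le D_{j,a}\le G_j$. It stands for $r_a$ parity checks per source symbol, the same checks at all terminals. At terminal $j$ they are frozen modulo $D_{j,a}$ and made known to the decoder modulo $E_{j,a}$. Put
$$E_a=\prod_jE_{j,a},\qquad R_j=\sum_ar_a\log|D_{j,a}/E_{j,a}|.$$
The design is **admissible** if
$$\sum_ar_a\log\frac{|G_j|}{|D_{j,a}+K|}\le H(U_j\bmod K\mid X_j)\quad\text{for all } j \text{ and } K\le G_j,\tag{3}$$
$$\sum_ar_a\log\frac{|C+E_a|}{|T+E_a|}\ge H(U\bmod T\mid U\bmod C,\,Y)\quad\text{for all } C\in[T,G].\tag{4}$$

**Theorem III.1.** *Fix $G_1,\dots,G_L$ and $\kappa>0$. There is a constant $\mu$ with the following property. Let $\delta,\varepsilon\in(0,1/2)$ and $\Omega=(\delta^{-1}\log(1/\varepsilon))^\mu$. There are a block length $N\le\Omega$ and one integer parity-check matrix such that every source, choice of test channels, subgroup $T$ and admissible design with $\sum_ar_a\le\kappa$ admits a scheme based on this matrix in which:*

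1. *Terminal $j$ has rate at most $R_j+\delta$.*
2. *The source sequences and the decoder output are jointly within $\varepsilon$ of $N$ independent copies of $(X_1,\dots,X_L,Y,U\bmod T)$.*
3. *Encoding and decoding take at most $\Omega$ operations.*

*Encoder $j$ is randomized, shares a uniform dither with the decoder, and depends only on the design and on $p(x_j,u_j)$. The decoder knows the joint distribution.*

By item 2, for any reconstruction from $(U\bmod T,Y)$ and any distortion measure with values in $[0,d_{\max}]$, the expected distortion is within $\varepsilon d_{\max}$ of its single-letter value.

**Corollary III.2.** *The conclusions hold with $T=0$, for suitable groups and designs, at every point of the Berger–Tung region*
$$\sum_{j\in I}R_j\ge I(X_I;U_I\mid U_{I^c},Y)\qquad\text{for all } I\subseteq[L].$$

*Proof.* Embed the auxiliary alphabets in $\mathbb Z_p$ for a prime $p$. We may assume $R_j\le\log p$. Give terminal $j$ two classes, both with $E_j=0$ and with $D_i=E_i=G_i$ for $i\ne j$. The first has weight $H(U_j|X_j)/\log p$ and $D_j=0$. The second has weight $R_j/\log p$ and $D_j=G_j$. Then (3) holds and $\kappa=2L$ suffices.

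Given $C$, let $I$ be the set of coordinates on which $C$ is nonzero. The left side of (4) is $\sum_{j\in I}(R_j+H(U_j|X_j))$, and the right side is at most $H(U_I|U_{I^c},Y)$. So (4) follows from the Berger–Tung inequality for $I$. ∎

A shared time-sharing variable can be included in $Y$ and in every $X_j$. We now prove the theorem. Implied constants depend only on the groups and on $\kappa$.

### A. The code

Let $k=\operatorname{len}(G)$. Let $s$ be an integer of order $1/\delta$ and $n$ a power of two, both chosen in Section III-E. Put
$$q=(s+1)n^k,\quad J=\lceil\kappa s+2\rceil n^k,\quad M=sn^3,\quad \gamma_d=\frac{(4k)^{d-k}}{2s+2}\quad(0\le d\le k).$$
Let $\eta=2^{-n^\beta}$, where $\beta$ is valid in Lemma II.1 for all subquotients of $G$. Define offsets
$$o_i=n(i^2-1)+(i-1)\quad(i\in[n]),\qquad w=o_n<n^3.$$
The differences $o_i-o_{i'}=(i-i')(n(i+i')+1)$ with $i>i'$ are distinct. Indeed, the residue modulo $n$ determines $i-i'$, and then $i+i'$ is determined.

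An *array of depth $d$* has a set of *types* $S_d=[s+1]\times[n]^{k-d}$. It has $N_d=m(nM)^d$ entries in $G$ of each type, where $m$ is given by Lemma III.3. Its parity checks are defined recursively.

*Depth $0$.* The array is a vector $u\in G^{qm}$, called a *cell*. For $e\in[J]$, its $e$th *packet* of checks is $A_eu\in G^m$, where $A_e$ is an $m\times qm$ integer matrix.

*Depth $d\ge1$.* Split the entries of type $\tau$ into blocks of length $n$, indexed by $(b,l)\in[M]\times[N_{d-1}]$. Apply the polar transform to each block, obtaining $W_{\tau,i}(b,l)$. For $t\in[M+w]$, *column $t$* is the array of depth $d-1$ whose $l$th entry of type $(\tau,i)$ is
$$W_{\tau,i}(t-o_i,\,l).$$
If $t-o_i\notin[M]$, this entry is a padding zero. The checks of the array are those of its columns.

A column is *full* if $w<t\le M$. A cell is full if it lies in a full column at every level. There are $(M+w)^d$ cells, of which $(M-w)^d$ are full. The entries of type $\tau$ are mapped to the non-padding cell entries descending from $\tau$ by an integer matrix with an integer inverse.

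Fix subgroups $E_e\le G$ for $e\in[J]$, and fix $T\le B\le G$. A *source on $[T,B]$* assigns to each type a pair $(U_\tau,Y_\tau)$ in which $Y_\tau$ determines $U_\tau\bmod B$. It generates an array $\mathbf U$ with side information $\mathbf Y$, independently over all entries. For $K\in[T,B]$ define
$$c(K)=\frac1q\sum_e\log\frac{|G|}{|E_e+K|},\qquad h(K)=\operatorname*{avg}_\tau H(U_\tau\bmod K\mid Y_\tau),\qquad\Phi=c-h.$$
The source, or its potential $\Phi$, is called

- **$\gamma$-packing** if $\Phi(T)\ge\Phi(C)+\gamma$ whenever $T<C\le B$;
- **$\gamma$-covering** if $\Phi(B)\ge\Phi(C)+\gamma$ whenever $T\le C<B$.

We consider two tasks. In both, the algorithm is given the posterior of every entry modulo $T$.

*Decoding.* Given packet $e$ modulo $E_e$ in every cell, for all $e$, recover $\mathbf U\bmod T$.

*Sampling.* Take the checks in the full cells, add to each an independent uniform element of $K$, and reduce packet $e$ modulo $E_e$. Call the result $\mathbf z$, and let $Q_K$ be the law of $(\mathbf Y,\mathbf U\bmod K,\mathbf z)$. A sampler with error $\epsilon$ turns a sample of $Q_B$ into a sample within $\epsilon$ of $Q_T$, without changing $\mathbf Y$ or $\mathbf z$.

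### B. Flat sources

**Lemma III.3.** *For some $m=O(1/\gamma_0)$ there are matrices $A_1,\dots,A_J$ with the following property. Take any $(E_e)$, any $T\le B$ and any $V_\sigma\in[T,B]$ for $\sigma\in S_0$. Put*
$$h^*(K)=\operatorname*{avg}_\sigma\log|(V_\sigma+K)/K|,\qquad\Phi^*=c-h^*.$$
*Then the map*
$$\bigoplus_\sigma(V_\sigma/T)^m\longrightarrow\bigoplus_e\big((B+E_e)/(T+E_e)\big)^m,\qquad v\mapsto(A_ev)_e,$$
*is injective if $\Phi^*$ is $\gamma_0/2$-packing, and surjective if $\Phi^*$ is $\gamma_0/2$-covering.*

*Proof.* Choose all matrix entries independently and uniformly modulo $|G|$, and fix the subgroups.

For injectivity, consider the vectors $v$ whose entries generate a given $C/T\ne0$. Their number is at most
$$\prod_\sigma|(V_\sigma\cap C)/T|^m=2^{qm(h^*(T)-h^*(C))}.$$
The checks of such a vector are independent and uniform on $C/T$. It therefore lies in the kernel with probability $2^{-qm(c(T)-c(C))}$. The expected number of these vectors in the kernel is at most $2^{-qm\gamma_0/2}$.

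If the map is not surjective, a nontrivial character of the target is trivial on the image. Such a character is a family $(\chi_{e,\rho})_{e\in[J],\rho\in[m]}$ of characters of $B$, with $\chi_{e,\rho}$ trivial on $B\cap(T+E_e)$. Let $C$ be the intersection of their kernels, so that $T\le C<B$. Then $\chi_{e,\rho}$ is trivial on $B\cap(C+E_e)$. Hence at most $2^{qm(c(C)-c(B))}$ families have a given $C$.

For the matrix columns $x$, the characters $\prod_{e,\rho}\chi_{e,\rho}^{A_e(\rho,x)}$ are independent and uniform among the characters of $B/C$. For $x$ of type $\sigma$, this character is trivial on $V_\sigma$ with probability $1/|(V_\sigma+C)/C|$. So the family is trivial on the image with probability $2^{-qmh^*(C)}$. Since $h^*(B)=0$, the expected number of such families is again at most $2^{-qm\gamma_0/2}$.

If $G$ has $g$ subgroups, there are at most $g^{J+q+3}=2^{O(q)}$ choices of $(E_e),(V_\sigma),T,B,C$. A suitable $m=O(1/\gamma_0)$ makes the total failure probability at most $2^{-q}$. ∎

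Fix these matrices. From now on, assume that $n$ is large enough for Lemma II.1 and that
$$(n^{-\beta}+2\eta)\log|G|+h_2(2\eta)\le\gamma_0/4,\qquad k^2\log|G|/n\le\gamma_0/2.\tag{5}$$

**Lemma III.4.** *Consider a source on $[T,B]$ of any depth, in which all but a fraction $n^{-\beta}$ of the types are $\eta$-flat modulo $T$ with subgroups in $[T,B]$. If it is $\gamma_0$-packing, it can be decoded. If it is $\gamma_0$-covering, it can be sampled. In both cases the error is at most $qmM^k\eta$ and the cost is $(sn)^{O(1)}$.*

*Proof.* For a flat type $\tau$, let $V_\tau$ be its subgroup. For the other types, take $V_\tau=B$ when decoding and $V_\tau=T$ when sampling. Give each cell type the subgroup of its ancestor. By (1) and (5), $|h-h^*|\le\gamma_0/4$, so Lemma III.3 applies.

To decode, form the array $\mathbf u^*$ of most likely values. Except with the stated probability, each entry of $\mathbf U-\mathbf u^*$ of type $\tau$ lies in $V_\tau$. The same then holds for its cell entries, including padding zeros. Its checks are known modulo $T+E_e$, so injectivity determines every cell modulo $T$. Inverting the transforms gives $\mathbf U\bmod T$.

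To sample, draw $\tilde{\mathbf U}\bmod T$ from the posteriors, ignoring $\mathbf z$. Subtract its checks from $\mathbf z$, modulo $T+E_e$. Under $Q_B$, the difference is uniform on the product, over the full cells, of the target group of Lemma III.3. It is also independent of $(\mathbf Y,\tilde{\mathbf U})$.

Choose $\mathbf v$ uniformly among the arrays with entries in $V_\tau/T$ whose checks equal this difference. By surjectivity, $\mathbf v$ is uniform on all arrays with entries in $V_\tau/T$ and is independent of $(\mathbf Y,\tilde{\mathbf U})$. Output $\tilde{\mathbf U}+\mathbf v$. By flatness, its joint law with $\mathbf Y$ is within the stated distance of that of $\mathbf U\bmod T$. Its checks agree with $\mathbf z$ modulo $T+E_e$, and $\mathbf z$ is conditionally uniform subject to this, as in $Q_T$.

Solving these linear systems and drawing a uniform solution take polynomial time, by elimination over the rings $\mathbb Z_{p^r}$. ∎

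### C. The wave of subgroups

Consider a source of depth $d\ge1$ on $[T,B]$. In this subsection, blocks $b$ and columns $t$ range over all of $\mathbb Z$, so there is no padding.

A *profile* is a nondecreasing sequence $\mathbf K=(K_t)$ in $[T,B]$, with limits $K_{\pm\infty}$. It describes the state in which column $t$ is known modulo $K_t$. A *move* replaces one $K_t$ by a subgroup $C$ with $K_{t-1}\le C<K_t$.

A move has a *column source* of depth $d-1$ on $[C,K_t]$. Its entries are those of column $t$. The side information of an entry consists of the $Y$'s of its polar block and everything the profile reveals about that block. Different entries lie in different polar blocks, so they are independent. Their posteriors modulo $C$ are computable by Lemma II.2. A move is called packing or covering if its column source is.

**Lemma III.5.** *Let $\mathbf K$ be a profile.*

*(a) If the source is $\gamma_d$-packing and $K_{-\infty}=T\ne K_{+\infty}$, there is a $2\gamma_{d-1}$-packing move starting from $\mathbf K$.*

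*(b) If the source is $\gamma_d$-covering and $K_{+\infty}=B\ne K_{-\infty}$, there is a $2\gamma_{d-1}$-covering move ending in $\mathbf K$.*

*Proof.* The normalized entropy revealed in block $b$ is
$$f_b(\mathbf K)=\frac1n\operatorname*{avg}_\tau H\big((W_{\tau,i}\bmod K_{b+o_i})_{i\in[n]}\,\big|\,Y_\tau^n\big).$$
For a profile $\mathbf K'$ differing from $\mathbf K$ in finitely many places, define its *gain* as
$$\sum_t\big(c(K_t')-c(K_t)\big)-\sum_b\big(f_b(\mathbf K')-f_b(\mathbf K)\big).$$
For $C\in[K_{t-1},K_{t+1}]$, let $\Delta_t(C)$ be the gain of changing only $K_t$ to $C$. Column $t$ meets the $n$ blocks $t-o_i$, each in a different polar index. By the chain rule, $\Delta_t$ therefore agrees, up to an additive constant, with the potential of the column source of any move at $t$ that starts from or ends in $\mathbf K$.

(a) Let $I=\{t:K_{t-1}\ne K_t\}$, so $|I|\le k$. Replacing $K_t$ by $K_{t-1}$ for all $t\in I$ shifts the profile, and $f_b$ becomes $f_{b-1}$. Far to the left and right, $f_b$ equals $h(K_{-\infty})$ and $h(K_{+\infty})$. Both sums in the gain telescope, so the shift has gain
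$$\Phi(T)-\Phi(K_{+\infty})\ge\gamma_d.$$

Compare this with $\sum_{t\in I}\Delta_t(K_{t-1})$. The terms involving $c$ agree. So do the terms of every block that meets at most one column of $I$. Since the offset differences are distinct, at most $\binom k2$ values of $b$ meet two or more. For such a block, its entropy terms in each of the two expressions total between $0$ and
$$\frac1n\sum_{t\in I}\log|K_t/K_{t-1}|\le\frac{\log|G|}{n}.$$
Put $\lambda=\gamma_d/(2k)=2\gamma_{d-1}$. By (5),
$$\sum_{t\in I}\Delta_t(K_{t-1})>\gamma_d/2\ge\lambda\sum_{t\in I}\operatorname{len}(K_t/K_{t-1}).$$
Thus, for some $t$, the function $\Delta_t(C)-\lambda\operatorname{len}(K_t/C)$ has a positive maximum on $[K_{t-1},K_t]$. A maximizer $C$ differs from $K_t$, where the function vanishes. For $C<C'\le K_t$, maximality gives
$$\Delta_t(C)-\Delta_t(C')\ge\lambda\operatorname{len}(C'/C)\ge\lambda.$$
This is the required move.

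(b) Shift in the other direction, replacing each $K_t$ by $K_{t+1}$. The gain is $\Phi(B)-\Phi(K_{-\infty})\ge\gamma_d$. The same comparison applies, with the entropy terms now between $-\log|G|/n$ and $0$. It gives a $t$ for which $\Delta_t(C)-\lambda\operatorname{len}(C/K_t)$ has a positive maximum on $[K_t,K_{t+1}]$. A maximizer satisfies $C\ne K_t$ and $\Delta_t(C)-\Delta_t(C')\ge\lambda$ for $K_t\le C'<C$. So the move that lowers column $t$ from $C$ to $K_t$ is $\lambda$-covering. ∎

### D. Decoding and sampling rules

**Lemma III.6.** *Consider a source of depth $d$ on $[T,B]$ with $\operatorname{len}(B/T)\le d$. If it is $\gamma_d$-packing, it can be decoded. If it is $\gamma_d$-covering, it can be sampled. In both cases the cost is $(sn)^{O(1)}$ and the error is at most*
$$\epsilon_d=(k(M+w))^d\,qmM^k\eta.$$

*Proof.* We use induction on $d$. If $d=0$, then $T=B$ and there is nothing to do.

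Let $d\ge1$. We first show that a $\gamma_{d-1}$-packing or $\gamma_{d-1}$-covering move from $K_t$ to $C$ can be carried out with error at most $\epsilon_{d-1}$. If $\operatorname{len}(K_t/C)\le d-1$, apply the induction hypothesis to its column source.

Otherwise $C=T$ and $K_t=B$. All earlier columns are then known modulo $T$, and all later ones modulo $B$. Subtract from each $U_\tau$ a representative of its known coset of $B$. Up to a known translation, type $(\tau,i)$ of the column source is then the $i$th synthetic pair of a source on the group $B/T$. By Lemma II.1, all but a fraction $n^{-\beta}$ of these types are $\eta$-flat, so Lemma III.4 applies.

*Decoding.* Start with $K_t=T$ for $t\le0$ and $K_t=B$ for $t\ge1$. Repeatedly make the move given by Lemma III.5(a). When it occurs at $t=M+w+1$, make the same change in all later columns; these contain no data. All moves thus occur in $[M+w+1]$. Each lowers a subgroup there, so the process ends, and it can end only with $K_t=T$ everywhere. At most $k(M+w)$ moves concern actual columns, and they depend only on the source distribution.

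In a column that is not full, some types are replaced by zeros. These types are flat. The replacement can only decrease $h(C)-h(C')$ for $C\le C'$, so the move remains packing. Decode the moves in order. A union bound on the first erroneous move gives error at most $\epsilon_d$.

*Sampling.* Build the list of moves backwards. Start with $K_t=T$ for $t\le M+w$ and $K_t=B$ afterwards. Repeatedly undo the move given by Lemma III.5(b). When it occurs at $t=0$, make the same change in all earlier columns. This ends with $K_t=B$ everywhere.

Now perform the moves at $t\in[M+w]$ in forward order. In a full column, the column source is exactly that of Section III-C, and we use its sampler. Any other column contains no full cell, and we draw its new information directly from the posteriors.

To bound the error, define $Q_{\mathbf K}$ like $Q_K$, using $K_t$ for the entries and checks of column $t$. Consider a move from $\mathbf K$ to $\mathbf K'$ at $t$. The marginals of $Q_{\mathbf K}$ and $Q_{\mathbf K'}$ on the column source and its part of $\mathbf z$ are that source's laws $Q_{K_t}$ and $Q_C$. The remaining variables are the data of the other blocks and the other parts of $\mathbf z$. Their conditional law is the same before and after the move, and depends only on the side information of the column source. Hence the move takes $Q_{\mathbf K}$ to within $\epsilon_{d-1}$ of $Q_{\mathbf K'}$. The triangle inequality gives total error at most $\epsilon_d$.

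Either algorithm may act arbitrarily if it meets a conditioning event of probability zero. The recursion has depth at most $k$, with polynomially many calls and posterior computations at each level. ∎

### E. Proof of Theorem III.1

Merge classes with identical subgroups, leaving at most $g_0=O(1)$ classes. Assign $\lfloor r_asn^k\rfloor$ packets to class $a$. Assign $2n^k$ further packets $D_j=G_j$ and $E_j=0$ for all $j$. The remaining packets have $D_j=E_j=G_j$. Write $D_{j,e}$ and $E_{j,e}$ for the subgroups of packet $e$.

We use arrays of depth $k$. The first $s$ types correspond to the $N=sN_k=smn^kM^k$ source symbols. The last type is a dummy, uniform on $G$ and without side information.

*Encoding.* For terminal $j$, let $T_j=\prod_{i\ne j}G_i$. Use the interval $[T_j,G]$, the side information $X_j$ and the packet subgroups $T_j\times D_{j,e}$. If $C=T_j\times K$ with $K<G_j$, then (3) gives
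$$\Phi(G)-\Phi(C)=h(C)-c(C)\ge\frac{\log|G_j/K|}{s+1}\ge\gamma_k.$$
So Lemma III.6 provides a sampler. Under $Q_G$, its input $\mathbf z_j$ is uniform and independent of the source. This is the dither.

The terminal samples $\hat{\mathbf U}_j$ and computes its checks. In a full cell, packet $e$ should agree with the dither modulo $D_{j,e}$, and the terminal sends the refinement to $E_{j,e}$. In every other cell it sends packet $e$ modulo $E_{j,e}$. If the agreement fails, it sends an arbitrary message.

Given the sources, the terminals act independently, as do the test channels. Replacing the samplers by their ideal versions one at a time therefore changes the joint law by at most $L\epsilon_k$. In the ideal law, the sources and auxiliary variables are i.i.d. with the prescribed distribution, and the decoder knows each packet $e$ of $\mathbf U$ modulo $E_e=\prod_jE_{j,e}$.

*Decoding.* Let $T<C\le G$. In $(s+1)(\Phi(T)-\Phi(C))$, the extra packets contribute $2\log|C/T|$ and the dummy type contributes $-\log|C/T|$. Rounding costs at most $g_0n^{-k}\log|G|$, and the rest is nonnegative by (4). Thus, for $n\ge2g_0\log|G|$,
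$$\Phi(T)-\Phi(C)\ge\frac{\log|C/T|-g_0n^{-k}\log|G|}{s+1}\ge\gamma_k.$$
Lemma III.6 recovers $\mathbf U\bmod T$, and the decoder discards the dummy entries. The total error is at most $(L+1)\epsilon_k$.

*Rate.* The number of bits sent by terminal $j$ is at most
$$mM^kn^k\big(sR_j+2\log|G|\big)+Jm\big((M+w)^k-(M-w)^k\big)\log|G|+1.$$
Since $w/M\le1/s$ and $J=O(sn^k)$, this is $N(R_j+O(1/s))$. Choose $s=O(1/\delta)$ so that the rate is at most $R_j+\delta$.

Finally, $\epsilon_k\le(sn)^{O(1)}2^{-n^\beta}$. All conditions on $n$, including (5) and $(L+1)\epsilon_k\le\varepsilon$, hold for a power of two that is polynomial in $s$ and $\log(1/\varepsilon)$. The length and the costs are $(sn)^{O(1)}$. Neither the parameters nor the matrix depend on the source, on $T$ or on the design. ∎

## IV. Distributed Source Coding: Decoding Several Sums

In this section $Y$ is constant and $p$ is prime.

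For one sum $W=U_1+U_2$ over $\mathbb Z_p$, take $T=\{(u,-u)\}$. Use checks of total weight $H(W)/\log p$, all with $E=0$, and let terminal $j$ freeze weight $H(U_j|X_j)/\log p$ of them. This gives the rates $R_j=H(W)-H(U_j|X_j)$ of [6].

For several sums of sources over $\mathbb Z_p$, take $U_j=X_j$ and one class with $D_j=\mathbb Z_p$ and $E_j=0$. Condition (4) gives the common rate
$$R=\max_{T<C\le G}\frac{H(U\bmod T\mid U\bmod C)}{\dim(C/T)},\tag{6}$$
which is the rate of [18, Theorem 1], now attained at polynomial cost.

The following example shows what simultaneous decoding gains. Let $X_j=X_0+\xi_j$ over $\mathbb Z_2$ for $j=1,2,3$. Here $X_0$ is uniform, $\xi_j$ is Bernoulli$(\theta_j)$, and all four variables are independent. The decoder wants
$$\Sigma=(X_1+X_3,\ X_2+X_3).$$
Put $H_0=H(\Sigma)<2$. Assume that the $\theta_j\in(0,1/2)$ are distinct and that
$$H(X_i+X_j)>H_0/2\qquad(i\ne j).\tag{7}$$
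For equal $\theta_j$, the pairwise sums have equal entropies and are pairwise dependent, so (7) holds. By continuity it holds for nearby distinct values.

By *ordinary joint polarization* we mean the following scheme. Each terminal sends some coordinates of its polar transform. The decoder estimates the transformed symbols of $\Sigma$ in order, each from the earlier ones and the bits received at that index.

**Proposition IV.1.** *Under these assumptions, the minimum sum rate for vanishing block error is $3H_0/2$. It is attained only at $R_1=R_2=R_3=H_0/2$, and the codes of Theorem III.1 achieve this point. The Berger–Tung scheme and ordinary joint polarization both need a strictly larger sum rate.*

*Proof.* Each $X_j$ is uniform and independent of $\Sigma$, and together they determine all three sources. Revealing one source to the decoder and applying Fano's inequality gives $R_i+R_j\ge H_0$ for every pair. So the sum rate is at least $3H_0/2$, with equality only at the stated point. For $T=\{000,111\}$, condition (7) makes (6) equal to $H_0/2$.

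The sources have full support, and changing one of them changes $\Sigma$. In the Berger–Tung scheme, exact recovery therefore forces each $U_j$ to determine $X_j$, for every value of the time-sharing variable. Its sum rate is at least $1+H_0>3H_0/2$.

For ordinary joint polarization, apply Lemma II.1 to $\Sigma$. Let $P_1$ and $P_2$ be the fractions of flat indices whose subgroup has order $2$ and $4$. Then $P_1+2P_2=H_0+o(1)$. A single bit received at an index is independent of the sequence of $\Sigma$'s, and two bits reveal only one sum. These indices therefore need two and three bits, respectively. The sum rate is at least
$$2P_1+3P_2=\tfrac32H_0+\tfrac12P_1+o(1).$$

It remains to bound $P_1$ away from zero. The three pairwise sums have distinct biases $(1-2\theta_i)(1-2\theta_j)$. Let $\phi$ be the linear functional of $\Sigma$ with the largest bias. For a synthetic pair $(W,\tilde Y)$, put
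$$\omega=\tfrac12H(W|\tilde Y)-H(\phi(W)|\tilde Y).$$
After $r$ minus steps, all biases are raised to the power $2^r$. Expanding entropy near the uniform distribution gives $(1-H(\phi(W)))/(2-H(W))\to1$ as $r\to\infty$. Hence $\omega>0$ after some fixed number of minus steps.

By the chain rule, further steps preserve the average of the first term of $\omega$ and do not increase the average of $H(\phi(W)|\tilde Y)$. So the average of $\omega$ over the descendants of this pair stays bounded away from zero. But $\omega$ is bounded, and by (1) it is $o(1)$ for flat pairs with subgroup of order $1$ or $4$. Thus $\liminf P_1>0$. ∎

The optimal point is an extreme point of the rate region, so it cannot be reached by time sharing between other points. Nor can it be reached by first decoding one whole sum with a Körner–Marton code. By (7), that step alone needs a rate above $H_0/2$.

## V. Other Problems and Discussion

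The code can be found in randomized polynomial time, given the posterior tables and samples of the source. Random matrices satisfy Lemma III.3 with probability at least $1-2^{-q}$. The entropies and the parameters $Z(V),F(V)$ are expectations of bounded functions of computable posteriors, so sampling estimates them to any inverse polynomial accuracy. This suffices to choose the moves, because Lemma III.5 supplies margin $2\gamma_{d-1}$ and only $\gamma_{d-1}$ is used. It also suffices to choose the subgroups of the flat types. One estimates $Z(V)$ and $F(V)$ after the first stage of Lemma II.1, whose second stage tolerates the bound $3\varrho^{\nu/4}$ in place of $\varrho^{\nu/4}$.

The exponent $\mu$ is not explicit, since Lemma II.1 uses compactness, and it grows with the depth $k$ of the recursion. We leave open whether it can be made independent of the groups, and whether the region (3)–(4) can be achieved efficiently at block length $\delta^{-2-o(1)}$. We have not treated the channel coding problems of [6].
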